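# Distributional Learning with Quantified Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa and Yoshinaka (2023) learn context-free grammars from positive data and membership queries using nonterminals that are extended regular expressions over quotients of the target language. Some context-free languages are beyond their learner for every choice of its parameters. We allow the contexts in these expressions to be quantified variables. The learner can then no longer decide membership in a nonterminal, yet we obtain identification with polynomial update time for each fixed size bound on expressions. The resulting classes contain theirs and those of the primal approach. If variables range over all strings, the classes exhaust the context-free languages. If they range only over substrings of the target, the classes still include every context-free language whose sentences can be coordinated, and a fixed number of batches of polynomially many examples forces convergence. We also show that Kleene star is indispensable in the absence of quantifiers, answering a question of Kanazawa and Yoshinaka.

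**Keywords:** distributional learning; membership queries; context-free grammars; syntactic congruence; star-free closure

## 1. Introduction

A distributional learner for a language $L_*$ gives each of its nonterminals $B$ a denotation $[\![B]\!]$, a set of strings defined in terms of $L_*$. It aims to keep those productions

$$B_0\to w_0B_1w_1\dots B_nw_n \tag{1}$$

that are *valid*, meaning that

$$[\![B_0]\!]\supseteq w_0[\![B_1]\!]w_1\dots[\![B_n]\!]w_n. \tag{2}$$

In the dual approach, (2) is checked on the substrings of the positive examples. A valid production always passes this check, and an invalid one eventually fails it. The method depends on deciding membership in $[\![B]\!]$ with the oracle for $L_*$.

The admissible denotations have been enlarged several times. They were first finite intersections of *quotients* $u\backslash L_*/v=\{\,y\mid uyv\in L_*\,\}$ (Clark and Yoshinaka, 2016; Kanazawa and Yoshinaka, 2017), and then Boolean combinations of quotients (Kanazawa and Yoshinaka, 2021). The closest work to ours is that of Kanazawa and Yoshinaka (2023), who added the regular operations. Their Theorems 6 and 7 give a learner with polynomial update time for the class $\mathbf{EXREG}_r(k)$, where $k$ bounds the size of an expression and $r$ bounds $n$ in (1). Their Theorem 10 shows that the union $\mathbf{EXREG}$ of these classes omits some context-free languages. In the primal approach, a nonterminal instead denotes the strings accepted by all contexts that accept a given finite set (Yoshinaka, 2011). Yoshinaka (2012) allows primal and dual nonterminals in one grammar.

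In this paper, we add two operations: quotient by a string variable, and quantification of such a variable. Variables range either over the substrings of $L_*$ (the *narrow* reading) or over all strings (the *wide* reading). The usual validity check now breaks down, because finite data can make a quantified expression err in either direction. Our learner evaluates successive levels of quantifiers on successively larger portions of the data. It tries all the polynomially many choices of portions, and discards the resulting grammars that overgenerate.

Theorems 7 and 8 establish correctness and polynomial update time. Their quantifier-free case gives Theorems 6 and 7 of Kanazawa and Yoshinaka (2023). Theorem 9 shows that every context-free language has suitable nonterminals under the wide reading. The narrow reading suffices whenever, for example, the language has a grammar with $S\Rightarrow^*uSvSw$. A single narrow quantifier already goes beyond the primal, dual and mixed classes above (Theorem 11). Section 5 settles the question about Kleene star.

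Polynomial update time alone is a weak requirement: identification by enumeration (Gold, 1967) can be slowed down to meet it (Pitt, 1989). As in the earlier work, what matters is which grammars can be described in terms of the target language, and what makes the learner converge. Our narrow learner builds everything from fragments of the data, and it has converged as soon as certain witnesses have appeared there.

## 2. Basic Definitions and Properties

### 2.1. Closures and Sound Pre-fixed Points

We fix a finite alphabet $\Sigma$ and consider only nonempty target languages. The set of substrings of members of $K$ is $\mathrm{Sub}(K)$. The *extended regular closure* of a family $\mathcal L$ consists of the sets obtained from members of $\mathcal L$ and finite sets by Boolean operations, concatenation and Kleene star. Omitting the star gives the *star-free closure*.

Let $G=(N,\Sigma,P,S)$ be a context-free grammar, and let $L_G(B)$ be the set of terminal strings derived from $B$. A family $(X_B)_{B\in N}$ is a *pre-fixed point* of $G$ if $X_{B_0}\supseteq w_0X_{B_1}w_1\dots X_{B_n}w_n$ for each production (1). This implies $L_G(B)\subseteq X_B$. It is a *sound pre-fixed point* (SPP) if also $X_S=L(G)$. The class $\mathbf{EXREG}$ consists of the languages that have a grammar with an SPP in the extended regular closure of their quotients.

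We use Lemmas 1 and 2 of Kanazawa and Yoshinaka (2023).

**Lemma 1** *Let $R=\mathrm{Sub}(R)$ be regular. For every $X$ in the extended regular closure of $\mathcal L$, the set $X\cap R$ lies in the extended regular closure of $\{\,Y\cap R\mid Y\in\mathcal L\,\}$.*

**Lemma 2** *For an SPP $(X_B)_{B\in N}$ of $G$, a derivation $S\Rightarrow^*uBv$ with $u,v\in\Sigma^*$ implies $uX_Bv\subseteq L(G)$.*

### 2.2. Congruence Classes and Unbordered Strings

Relative to a language $L$, write $y\equiv y'$ if $uyv\in L\Leftrightarrow uy'v\in L$ for all $u,v$. This is a congruence, and both $L$ and $\mathrm{Sub}(L)$ are unions of its classes. A string is *reduced* if it is the least member of its class in length-lexicographic order. This order is compatible with concatenation, so substrings of reduced strings are reduced.

The nonterminals of the primal approach denote the sets

$$K^{\triangleright\triangleleft}=\{\,y\mid uyv\in L\text{ whenever }uKv\subseteq L\,\},\qquad K\text{ finite}.$$

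A nonempty string $s$ is *unbordered* if no nonempty proper prefix of $s$ is a suffix of $s$. Distinct occurrences of such a string cannot overlap. So if $s$ occurs in none of $b_1,\dots,b_n$, its only occurrences in $sb_1s\dots b_ns$ are the displayed ones.

**Lemma 3** *Let $p,p'$ be distinct strings of equal length. There are strings $\gamma,\delta$ such that $\gamma s\delta\in\{p,p'\}^*$ for infinitely many unbordered $s$.*

**Proof** The $2^n$ members of $\{p,p'\}^n$ have equal length, so their primitive roots are distinct. Hence members $w$ of $\{p,p'\}^*$ have arbitrarily long primitive roots. The lexicographically least conjugate of a primitive string is unbordered (Lothaire, 1983, Chapter 5), and every conjugate of the root of $w$ occurs in $ww$. Thus $\mathrm{Sub}(\{p,p'\}^*)$ contains infinitely many unbordered strings. Each extends to a member of $\{p,p'\}^*$ by fewer than $|p|$ letters on either side, so infinitely many have the same extension. ■

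## 3. Learning

### 3.1. Expressions with Quantified Contexts

*Expressions* are generated by

$$e::=\varnothing\mid\varepsilon\mid c\mid(u,v)^\triangleleft\mid e\cup e\mid e\cap e\mid\overline e\mid ee\mid e^*\mid\alpha\backslash e\mid e/\alpha\mid\exists x.e,$$

where $c\in\Sigma$, $u,v\in\Sigma^*$, $x$ is a variable, and $\alpha$ is a variable or a string. The last three forms are new. The strings in query atoms $(u,v)^\triangleleft$ and in quotient operators are the *constants* of the expression. Its *size* is the number of occurrences of subexpressions, and its *depth* is the nesting depth of its quantifiers.

Given $L$, let $U=\mathrm{Sub}(L)$ under the narrow reading and $U=\Sigma^*$ under the wide reading. An assignment $\eta$ maps variables into $U$ and fixes constants. Boolean and regular operations have their usual meanings, and

$$\begin{aligned}
[\![(u,v)^\triangleleft]\!]_\eta&=u\backslash L/v, & [\![\alpha\backslash e]\!]_\eta&=\{\,y\mid\eta(\alpha)y\in[\![e]\!]_\eta\,\},\\
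[\![\exists x.e]\!]_\eta&=\textstyle\bigcup_{w\in U}[\![e]\!]_{\eta[x:=w]}, & [\![e/\alpha]\!]_\eta&=\{\,y\mid y\eta(\alpha)\in[\![e]\!]_\eta\,\}.
\end{aligned}$$

We drop $\eta$ when $e$ is closed. We write $\mathsf L$ for $(\varepsilon,\varepsilon)^\triangleleft$ and $\top$ for $\overline\varnothing$, and define $\forall$, $\Rightarrow$ and $\Leftrightarrow$ from the other operations as in logic. The *test*

$$\langle\alpha_1\dots\alpha_n\in e\rangle=\bigl(\varepsilon\cap\alpha_n\backslash(\cdots(\alpha_1\backslash e)\cdots)\bigr)\top$$

denotes $\Sigma^*$ if $\eta(\alpha_1)\cdots\eta(\alpha_n)\in[\![e]\!]_\eta$, and $\varnothing$ otherwise.

**Example 1** With fresh variables $x,x'$, put

$$[\alpha]=\forall x.\forall x'.\bigl(\langle x\alpha x'\in\mathsf L\rangle\Leftrightarrow x\backslash\mathsf L/x'\bigr).$$

This denotes the congruence class of $\eta(\alpha)$. It does so under both readings, since a context with a component outside $\mathrm{Sub}(L)$ accepts nothing. Likewise, for nonempty finite $K$, the set $K^{\triangleright\triangleleft}$ is denoted by

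$$\forall x.\forall x'.\Bigl(\bigl(\textstyle\bigcap_{w\in K}\langle xwx'\in\mathsf L\rangle\bigr)\Rightarrow x\backslash\mathsf L/x'\Bigr).$$

So primal nonterminals have depth 2 and size $O(|K|)$.

Expressions have no built-in means of describing nonregular sets. Any nonregularity has to come from $L$.

**Lemma 4** *If $L$ is regular, every closed expression denotes a regular set.*

**Proof** By induction on $e$, there is a congruence of finite index such that the truth of $y\in[\![e]\!]_\eta$ depends only on the classes of $y$ and of the values of the free variables. For an atom, use the syntactic congruence of its denotation. For Boolean operations, quotients and quantifiers, intersect the congruences of the immediate subexpressions. For concatenation and star, only finitely many sets $[\![e]\!]_\eta$ arise, all regular, and we intersect with their syntactic congruences as well. ■

Following Kanazawa and Yoshinaka (2023), nonterminals will be *guarded* expressions. We define these together with a set $g(e)$:

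- A query atom is guarded, and $g((u,v)^\triangleleft)=u\backslash L/v$.
- For guarded $e_1$ and arbitrary $e_2$, the intersection $e_1\cap e_2$ is guarded, and $g(e_1\cap e_2)=g(e_1)$.
- For guarded $e_1,e_2$, the union is guarded, and $g(e_1\cup e_2)=g(e_1)\cup g(e_2)$.

Then $[\![e]\!]\subseteq g(e)\subseteq\mathrm{Sub}(L)$, and membership in $g(e)$ can be decided by queries.

Let $\mathbf{QREG}_r(k,q)$ be the class of languages $L$ that have a grammar $G$ with the following properties:

- no right-hand side contains more than $r$ nonterminals;
- $G$ has an SPP $([\![e_B]\!])_{B\in N}$ under the narrow reading, where each $e_B$ is closed and guarded, has size at most $k$ and depth at most $q$, and has all its constants in $\mathrm{Sub}(L)$.

The wide reading defines $\mathbf{QREG}^+_r(k,q)$ in the same way.

We may assume that $G$ has no useless nonterminals and that $e_S=\mathsf L$. By Lemma 2, an unguarded $e_B$ can then be replaced by a suitable $(u,v)^\triangleleft\cap e_B$, so we omit guards in examples.

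The class $\mathbf{EXREG}_r(k)$ is defined likewise, without the three new forms and without the condition on constants. That condition costs nothing there, since offending atoms denote $\varnothing$ and can be eliminated (Kanazawa and Yoshinaka, 2023, Lemma 5 and footnote 6). Hence

$$\mathbf{EXREG}_r(k)\subseteq\mathbf{QREG}_r(k,0)=\mathbf{QREG}^+_r(k,0).$$

### 3.2. Approximating the Quantifiers

Fix $r,k,q$, a reading, and a positive presentation $t_1,t_2,\dots$ of $L_*$. Put

$$T_i=\{t_1,\dots,t_i\},\qquad E_i=\mathrm{Sub}(T_i),\qquad n_i=\textstyle\sum_{j\le i}(|t_j|+1).$$

Under the narrow reading, let $D_i=E_i$. Under the wide reading, $D_i$ also contains the first $i$ strings in length-lexicographic order. In both cases, the sets $D_i$ are closed under substring, have total size polynomial in $n_i$, and increase to $U$.

Let $N_i$ consist of the closed guarded expressions of size at most $k$ and depth at most $q$ whose constants lie in $E_i$. A quantifier in the scope of exactly $d-1$ others has *level* $d$, and we name its variable $x_d$. Let $C_i$ consist of all productions (1) with $n\le r$, nonterminals in $N_i$, and $w_0,\dots,w_n\in E_i$. Both sets have size polynomial in $n_i$.

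A *schedule* is a nondecreasing tuple $\mathbf j=(j_0,\dots,j_{q+1})$ of positive integers. Its *horizon* is $j_{q+1}$. Define $[\![e]\!]^{\mathbf j}$ like $[\![e]\!]$, except that quantifiers of level $d$ range over $D_{j_{d+1}}$. The *module* $G^{\mathbf j}$ is the grammar with nonterminals $N_{j_0}$, start symbol $\mathsf L$, and those productions in $C_{j_0}$ for which

$$[\![B_0]\!]^{\mathbf j}\supseteq w_0\,(E_{j_1}\cap[\![B_1]\!]^{\mathbf j})\,w_1\dots(E_{j_1}\cap[\![B_n]\!]^{\mathbf j})\,w_n. \tag{3}$$

Letting inner quantifiers run ahead of outer ones is the idea behind iterated limits in recursion theory (see Schubert, 1974).

**Lemma 5** *The module $G^{\mathbf j}$ can be computed with the oracle in time polynomial in $n_{j_{q+1}}$. Moreover, there are finite sets $W_1\subseteq\mathrm{Sub}(L_*)$ and $W_2,\dots,W_{q+1}\subseteq U$ with the following properties.*

1. *$W_d$ is determined by $L_*$, by $j_0,\dots,j_{d-1}$, and by the first $j_{d-1}$ examples. Its cardinality is polynomial in $n_{j_{d-1}}$.*
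2. *If $W_1\subseteq E_{j_1}$ and $W_d\subseteq D_{j_d}$ for all $d\ge2$, then the productions of $G^{\mathbf j}$ are exactly the valid members of $C_{j_0}$.*

**Proof** A *question of level $d$*, where $0\le d\le q$, is a triple $(f,\eta,y)$ such that

- $f$ is an occurrence of a subexpression in a member of $N_{j_0}$, lying in the scope of exactly $d$ quantifiers and of, say, $a$ quotient operators;
- $\eta$ maps $x_1,\dots,x_d$ into $D_{j_{d+1}}$;
- $y$ is a concatenation of at most $2r+1+a$ members of $D_{j_{d+1}}$.

Since $a\le k$, the number of such questions is polynomial in $n_{j_{d+1}}$.

Whether $y\in[\![f]\!]^{\mathbf j}_\eta$ depends only on questions about the immediate subexpressions of $f$. Indeed, Boolean operations keep $y$, and concatenation and star pass to substrings of $y$. A quotient adds one member of $D_{j_{d+1}}$ to $y$. A quantifier leads to questions of level $d+1$. So all questions can be answered bottom-up in polynomial time, using the oracle for query atoms and dynamic programming for stars. The test (3) involves only questions of level 0. This proves the time bound.

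For each invalid production in $C_{j_0}$, choose $y_l\in[\![B_l]\!]$ with $w_0y_1w_1\dots y_nw_n\notin[\![B_0]\!]$, and put $y_1,\dots,y_n$ into $W_1$. These strings lie in $\mathrm{Sub}(L_*)$ by guardedness. For each question $(\exists x.f,\eta,y)$ of level $d$ with $y\in[\![\exists x.f]\!]_\eta$, choose $w\in U$ with $y\in[\![f]\!]_{\eta[x:=w]}$, and put $w$ into $W_{d+2}$. Taking the least choice each time gives property 1.

Assume the inclusions in property 2. We claim that every question satisfies

$$y\in[\![f]\!]^{\mathbf j}_\eta\iff y\in[\![f]\!]_\eta.$$

In the induction on $f$, only quantifiers need attention. If the left side holds, it has a witness in $D_{j_{d+2}}\subseteq U$, which witnesses the right side by the induction hypothesis. If the right side holds, its chosen witness lies in $W_{d+2}\subseteq D_{j_{d+2}}$, and it witnesses the left side by the induction hypothesis.

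The superscripts in (3) can therefore be erased. Valid productions pass the resulting test, and invalid ones fail it because $W_1\subseteq E_{j_1}$. ■

The learner does not know which schedules satisfy these inclusions. It therefore tests modules in a way that evaluates no quantifiers. A module $G$ is *refuted at stage $i$* if it has a production (1), and there are $y_1,\dots,y_n\in E_i$, such that $y=w_0y_1w_1\dots y_nw_n$ satisfies one of the following:

(a) $y_l\in L_G(B_l)$ for all $l$, but $y\notin g(B_0)$;

(b) $B_0,\dots,B_n$ are quantifier-free and $y_l\in[\![B_l]\!]$ for all $l$, but $y\notin[\![B_0]\!]$.

A refuted module stays refuted. A module that is never refuted is *safe*.

**Lemma 6** *A module with only valid productions is safe. A safe module generates a subset of $L_*$, and its quantifier-free productions are valid.*

**Proof** If all productions are valid, then $L_G(B)\subseteq[\![B]\!]\subseteq g(B)$ for every $B$, so neither (a) nor (b) can occur.

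Let $G$ be safe. We prove $L_G(B)\subseteq g(B)$ by induction on derivations. Suppose that $y$ is derived by (1) from $y_1,\dots,y_n$. By the induction hypothesis, $y_l\in g(B_l)\subseteq\mathrm{Sub}(L_*)$, so some $E_i$ contains all the $y_l$. As (a) never occurs, $y\in g(B_0)$. In particular, $L(G)\subseteq g(\mathsf L)=L_*$. Finally, an invalid quantifier-free production would eventually give (b), since $[\![B_l]\!]\subseteq\mathrm{Sub}(L_*)$. ■

### 3.3. Algorithm

**Algorithm 1:** Learner for $\mathbf{QREG}_r(k,q)$ or $\mathbf{QREG}^+_r(k,q)$.

*Parameters:* $r,k\ge1$, $q\ge0$, and the reading.
*Data:* A positive presentation of $L_*$ and a membership oracle for $L_*$.

For $i=1,2,\dots$:

1. Compute all modules of horizon at most $i$, and discard those refuted at stage $i$.
2. Find the least $h\in\{1,\dots,i\}$ such that each string in $T_i-T_h$ is generated by a remaining module of horizon at most $h$.
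3. Output the grammar $G_i$ made of the remaining modules of horizon at most $h$, with nonterminals tagged by their schedules. It has a new start symbol $S$, a production from $S$ to the start symbol of each of these modules, and a production $S\to t$ for each $t\in T_h$.

Step 2 succeeds because $h=i$ qualifies. We regard $S$ as a quantifier-free nonterminal denoting $L_*$.

**Theorem 7** *Let $L_*$ belong to $\mathbf{QREG}_r(k,q)$ or $\mathbf{QREG}^+_r(k,q)$. Under the corresponding reading, Algorithm 1 converges on every positive presentation to a grammar for $L_*$ whose quantifier-free productions are valid. In particular, if $q=0$, the denotations of its nonterminals form an SPP.*

*Under the narrow reading, there are finite sets $Z_0,\dots,Z_{q+2}\subseteq L_*$ as follows. Let $m_{-1}=1$, and let $m_d$ be the least $i\ge m_{d-1}$ with $Z_d\subseteq T_i$. The set $Z_0$ depends only on $L_*$. For $d\ge1$, the set $Z_d$ depends only on $L_*$ and the first $m_{d-1}$ examples, and $|Z_d|$ is polynomial in $n_{m_{d-1}}$. The hypothesis does not change after stage $m_{q+2}$.*

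**Proof** Let $G_*$ and $(e_B)$ witness that $L_*$ is in the class, with no useless nonterminals and with the start symbol represented by $\mathsf L$. Let $W_0$ consist of the constants of the $e_B$ and the terminal strings $w_l$ in the productions of $G_*$. Then $W_0\subseteq\mathrm{Sub}(L_*)$. Take any stage $m_0$ with $W_0\subseteq E_{m_0}$. By property 1 of Lemma 5, we can then choose $m_1,\dots,m_{q+1}$ in turn so that the schedule $\mathbf m=(m_0,\dots,m_{q+1})$ satisfies the inclusions in property 2.

Replacing each $B$ by $e_B$ turns the productions of $G_*$ into valid members of $C_{m_0}$. Hence $L(G^{\mathbf m})\supseteq L_*$, and $G^{\mathbf m}$ is safe by Lemma 6.

Let $L_h$ be the union of $T_h$ and the languages of the safe modules of horizon at most $h$. These sets increase with $h$, they are contained in $L_*$ by Lemma 6, and $L_{m_{q+1}}=L_*$. Let $h_0\ge1$ be least with $L_{h_0}=L_*$. If $h_0>1$, choose $t\in L_*-L_{h_0-1}$; otherwise let $t=t_1$.

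For each unsafe module of horizon at most $m_{q+1}$, choose at most $r$ strings $y_l$ that refute it, and collect these strings in $W_{q+2}\subseteq\mathrm{Sub}(L_*)$. Take any $m_{q+2}\ge m_{q+1}$ with $W_{q+2}\subseteq E_{m_{q+2}}$ and $t\in T_{m_{q+2}}$.

From stage $m_{q+2}$ on, the remaining modules of horizon at most $m_{q+1}$ are exactly the safe ones, and Step 2 selects $h_0$. The output is thus a fixed grammar for $L_{h_0}=L_*$. Its quantifier-free productions are valid by Lemma 6.

Under the narrow reading, every $W_d$ is a subset of $\mathrm{Sub}(L_*)$. Form $Z_d$ by taking, for each member of $W_d$, the least string of $L_*$ containing it, and add $t$ to $Z_{q+2}$. The stages defined in the statement are then admissible choices in the argument above. The bounds follow from Lemma 5 and $|W_{q+2}|\le r\,m_{q+1}^{q+2}$. ■

**Theorem 8** *For fixed $r,k,q$, stage $i$ of Algorithm 1 takes time polynomial in $n_i$.*

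**Proof** There are at most $i^{q+2}$ schedules, and each module is computed in polynomial time by Lemma 5. Context-free parsing finds the sets $E_i\cap L_G(B)$ and carries out Step 2. Each production has at most $|E_i|^r$ tuples to be checked for refutation. For each tuple, (a) needs at most $k$ queries. Condition (b) needs only the evaluation of quantifier-free expressions, as in Lemma 5 with the schedule $(i,\dots,i)$. ■

Under the narrow reading, a repeated example supplies no new witness and can be skipped. The time is then polynomial in the total length of the distinct examples.

## 4. Coverage and Separation

### 4.1. Every Context-Free Language Is Covered

Call $L$ *coordinable* if $(Lw)^*\subseteq\mathrm{Sub}(L)$ for some string $w$. Every language closed under concatenation is coordinable. So is the language of any grammar with $S\Rightarrow^*uSvSv'$ for terminal strings $u,v,v'$: iterating gives $S\Rightarrow^*(uSv)^nSv'^n$, so we can take $w=vu$.

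**Theorem 9** *Every context-free language belongs to $\mathbf{QREG}^+_2(k,7)$ for some $k$. Every coordinable context-free language belongs to $\mathbf{QREG}_2(k,7)$ for some $k$. In both cases, expressions without Kleene star suffice.*

The proof lists the constituents of a derivation in one quantified string, a device going back to Quine (1946). Expressions have no string equality, so entries are compared only up to $\equiv$. Lohrey and Zetzsche (2014) similarly use Myhill–Nerode classes as counter values, in showing that Boolean operations and rational transductions generate the arithmetical hierarchy from any nonregular language. We have neither transductions nor auxiliary letters, and under the narrow reading the list must itself occur inside a sentence of $L$.

**Proof** If $L$ is regular, use the right-linear grammar whose nonterminals are its nonempty left quotients. So let $L$ be nonregular, and let $G=(N,\Sigma,P,S)$ be a grammar in Chomsky normal form for $L-\{\varepsilon\}$ without useless nonterminals. Put

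$$K_A=\{\,y\mid y\equiv y'\text{ for some }y'\in L_G(A)\,\}.$$

Add a new start symbol $S'$ with $S'\to S$, and with $S'\to\varepsilon$ if $\varepsilon\in L$. Since $\equiv$ is a congruence and $K_S\subseteq L$, the sets $K_A$, together with $L$ for $S'$, form an SPP. It remains to find expressions for the $K_A$.

*Blocks and separators.* Under the wide reading, put $u_A=v_A=\varepsilon$. Under the narrow reading, take $S\Rightarrow^*u_AAv$ and put $v_A=vw$, where $(Lw)^*\subseteq\mathrm{Sub}(L)$. In both cases,

$$M=\Bigl(\bigcup_{A\in N}u_AL_G(A)v_A\Bigr)^*\subseteq U.$$

The monoid $M$ contains strings $p_0,p_1$ that do not commute. Otherwise $u_SL(G)v_S$ would be a context-free set of powers of one string, hence regular, and $L$ would be regular. There are two cases.

- *Case 1.* Some $t\in M$ is not reduced. Put $p=tp_0p_1$ and $p'=tp_1p_0$. No reduced string contains $p$ or $p'$.
- *Case 2.* Every member of $M$ is reduced. Put $p=p_0p_1$ and $p'=p_1p_0$. All members of $\mathrm{Sub}(M)$ are reduced, so congruent members of $\mathrm{Sub}(M)$ are equal.

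Take $\gamma,\delta$ from Lemma 3. A *separator* is an unbordered $s$ with $\gamma s\delta\in\{p,p'\}^*$. Choose distinct labels $\mu_A\in\{p,p'\}^+$ of equal length, and put

$$\lambda_A=\delta\mu_Au_A,\qquad\rho_A=v_A\gamma.$$

The strings $\lambda_A$ are nonempty, and none is a prefix of another. A *block* is a string $\lambda_Ax\rho_A$ in which $x\in K_A$ is reduced.

Let $s$ be a separator, let $b_1,\dots,b_n$ be blocks, and let

$$z=sb_1s\dots b_ns. \tag{4}$$

If the middle part $x$ of each block $\lambda_Ax\rho_A$ is replaced by a congruent member of $L_G(A)$, then $\gamma z\delta$ becomes a member of $M$. Since $U$ is closed under $\equiv$ and under substring, $z\in U$. In Case 2 the replacement changes nothing, because members of $L_G(A)$ are reduced. In that case, therefore, $z\in\mathrm{Sub}(M)$.

We next define an expression $\sigma$ that recognizes separators.

In Case 1, fix a separator $s$ of length at least $\max_A|\lambda_A\rho_A|+2|p|$, and let $\sigma$ spell it letter by letter. No block contains $s$. For otherwise $s$ would overlap the middle part of the block in at least $2|p|$ positions, and this reduced string would contain $p$ or $p'$.

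In Case 2, let $\sigma=[s]$, where $s$ is now a variable. (We use the same letter for a variable and its value.) Given $b_1,\dots,b_n$, choose as its value a separator longer than all of them. Since $z\in\mathrm{Sub}(M)$, every substring of $z$ congruent to $s$ equals $s$.

In both cases we obtain:

$(*)$ For any blocks $b_1,\dots,b_n$, there is a separator $s$ such that the string (4) lies in $U$, and the occurrences in it of strings denoted by $\sigma$ are exactly the $n+1$ displayed copies of $s$.

*The expressions.* Spelling $\lambda_A$ and $\rho_A$ letter by letter, define

$$\begin{aligned}
\mathrm{Block}_A(y)&=(\lambda_A\,[y]\,\rho_A)\cap\overline{\top\sigma\top},\\
\mathrm{Has}_A(y)&=\top\,\sigma\,\mathrm{Block}_A(y)\,\sigma\,\top,\\
\mathrm{Just}_A(y)&=\bigcup_{A\to c}\langle c\in[y]\rangle\ \cup\bigcup_{A\to BC}\exists y_1.\exists y_2.\bigl(\langle y_1y_2\in[y]\rangle\cap\mathrm{Has}_B(y_1)\cap\mathrm{Has}_C(y_2)\bigr),\\
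\mathrm{Bad}&=\bigcup_{A\in N}\exists y.\Bigl(\bigl(\top\sigma\cap\overline{\mathrm{Just}_A(y)}\bigr)\,\mathrm{Block}_A(y)\,\sigma\,\top\Bigr),\\
e_A&=\exists s.\exists z.\Bigl(\langle z\in\overline{\mathrm{Bad}}\rangle\cap\exists y.\bigl(\langle z\in\mathrm{Has}_A(y)\rangle\cap[y]\bigr)\Bigr).
\end{aligned}$$

Informally, a list is bad if some entry is not justified by earlier entries. In Case 1, the quantifier $\exists s$ is vacuous. The expression $e_A$ has no star, and its constants are $\varepsilon$ and letters occurring in $L$. Its depth is at most 7, counting $s,z,y,y_1,y_2$ and the two quantifiers of Example 1. We show that it denotes $K_A$, writing expressions for their denotations.

*The inclusion $e_A\subseteq K_A$.* Fix any value of $s$. We show by induction on $|z|$, for all $A\in N$ and $y\in U$, that $z\in\mathrm{Has}_A(y)-\mathrm{Bad}$ implies $y\in K_A$.

Write $z=z_1bs'z_2$ with $z_1\in\top\sigma$, $b\in\mathrm{Block}_A(y)$ and $s'\in\sigma$. Since $z\notin\mathrm{Bad}$, we have $z_1\in\mathrm{Just}_A(y)$. Also, $z_1$ is shorter than $z$, and $z_1\notin\mathrm{Bad}$ because $\mathrm{Bad}$ is closed under extension to the right.

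If $y\equiv c$ for a production $A\to c$, we are done. Otherwise there are a production $A\to BC$ and strings $y_1,y_2\in U$ with $y\equiv y_1y_2$ and $z_1\in\mathrm{Has}_B(y_1)\cap\mathrm{Has}_C(y_2)$. The induction hypothesis gives $y_1\in K_B$ and $y_2\in K_C$, so $y\in K_A$. As $K_A$ is a union of congruence classes, the inclusion follows.

*The inclusion $K_A\subseteq e_A$.* Let $x\in K_A$, and take a derivation tree from $A$ whose yield is congruent to $x$. Number its nonterminal nodes $1,\dots,n$ with children before parents. Let node $i$ have label $A_i$, and let $x_i$ be the reduced string congruent to its yield. Apply $(*)$ to the blocks $b_i=\lambda_{A_i}x_i\rho_{A_i}$ to obtain $s$ and $z$. The strings $s$ and $x_i$ are substrings of $z$, so they lie in $U$. We have $z\in\mathrm{Has}_A(x_n)$ and $x\equiv x_n$, so it remains to show $z\notin\mathrm{Bad}$.

Suppose $z=z_1bs'z_2$ with $z_1\in\top\sigma$, $b\in\mathrm{Block}_B(y)$ and $s'\in\sigma$. By $(*)$, the factor $b$ lies between two displayed separators and contains none. So $b=b_i$ and $z_1=sb_1s\dots b_{i-1}s$ for some $i$. Both $\lambda_B$ and $\lambda_{A_i}$ are prefixes of $b$, whence $B=A_i$ and $y\equiv x_i$.

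If node $i$ uses a production $B\to c$, then $y\equiv c$. Otherwise it has children $j,l<i$, so that $y\equiv x_jx_l$ and $z_1\in\mathrm{Has}_{A_j}(x_j)\cap\mathrm{Has}_{A_l}(x_l)$. Either way, $z_1\in\mathrm{Just}_B(y)$. Hence $z\notin\mathrm{Bad}$. ■

### 4.2. One Quantifier Goes Beyond the Earlier Classes

Our two remaining examples are built on

$$L_0=\{\,a^lb^mc^nd^t\mid l=n\text{ or }m>t\,\},$$

a variant of the language in Theorem 10 of Kanazawa and Yoshinaka (2023). Exponents range over the nonnegative integers.

We use the lemma of Ogden (1968) in the following form. Every grammar has a constant $p$ such that, if $A\Rightarrow^*z$ and at least $p$ positions of $z$ are marked, then $z=uxwyv$, where $xy$ contains a marked position and, for some $B$, we have $A\Rightarrow^*uBv$, $B\Rightarrow^*xBy$ and $B\Rightarrow^*w$.

**Lemma 10** *Let $G$ have Ogden constant $p$, and suppose $L(G)\cap\{a,b,c,d\}^*\subseteq L_0$. Let $z=a^pb^mc^pd^t\in L(G)$, where $m\le t$.*

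1. *If $z=uxwyv$ and $ux^hwy^hv\in L(G)$ for all $h\ge0$, then each of $x,y$ is a power of one letter, and $xy$ has equally many $a$'s and $c$'s.*
2. *There are a nonterminal $A$ and numbers $i,j\le p$ and $s\ge1$ such that*
$$S\Rightarrow^*a^{p-i}Ac^{p-j}d^t,\qquad A\Rightarrow^*a^sAc^s,\qquad A\Rightarrow^*a^ib^mc^j.$$

**Proof** Since $ux^2wy^2v\in a^*b^*c^*d^*$, neither $x$ nor $y$ contains two different letters. Suppose that $xy$ has different numbers of $a$'s and $c$'s. Then so do the strings for $h=0$ and $h=2$, which must therefore both have more $b$'s than $d$'s. Averaging their letter counts gives $m>t$, a contradiction.

For part 2, apply Ogden's lemma with the $a$'s marked. Part 1 gives $x=a^s$ and $y=c^s$ with $s\ge1$, so $w=a^ib^mc^j$. The first of the required derivations is $S\Rightarrow^*uxAyv$. ■

The nonterminals of the primal, dual and mixed learners cited in the introduction all denote sets in the closure that appears in the next theorem.

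**Theorem 11** *The language*

$$L_1=L_0\cup\{\,\#^sa^lb^mc^nd^t\mid s>l\,\}$$

*belongs to $\mathbf{QREG}_4(k,1)$ for some $k$. No grammar for $L_1$ has an SPP in the extended regular closure of the quotients of $L_1$ and the sets $K^{\triangleright\triangleleft}$ with $K$ finite.*

**Proof** The language is generated by

$$\begin{aligned}
S&\to FD\mid AM\mid HBCD, & F&\to aFc\mid B,\\
M&\to bMd\mid bM\mid bC, & H&\to\#Ha\mid\#H\mid\#,
\end{aligned}$$

where $A,B,C,D$ have right-linear productions generating $a^*,b^*,c^*,d^*$. The languages of $S,F,M,H$ are denoted by

$$\begin{aligned}
e_S&=\mathsf L, & e_F&=a^*b^*c^*\cap\forall x.(\langle x\in d^*\rangle\Rightarrow\mathsf L/x),\\
e_H&=\#\#^*a^*\cap\mathsf L, & e_M&=b^*c^*d^*\cap(a,\varepsilon)^\triangleleft\cap(aa,\varepsilon)^\triangleleft.
\end{aligned}$$

This proves the first assertion.

Suppose that some grammar has an SPP $(X_B)$ of the excluded kind. It is built from finitely many generators $u\backslash L_1/v$ and $K^{\triangleright\triangleleft}$. Choose $m\ge1$ greater than all the lengths $|uv|$, and let $R=\mathrm{Sub}(a^*b^mc^*)$. We show that each generator meets $R$ in a regular set.

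The set $R$ is the union of $a^+b^mc^+$ and the sets $a^*b^j$ and $b^jc^*$ with $j\le m$. A quotient $u\backslash L_1/v$ is context-free, and context-free subsets of $a^*b^j$ or $b^jc^*$ are regular. The quotient misses $a^+b^mc^+$ unless $u\in\#^*a^*$ and $v\in c^*d^*$. In that case, if $u$ has no $\#$, it contains all of $a^+b^mc^+$, since $m>|v|$. If $u$ has a $\#$, it contains exactly those members of $a^+b^mc^+$ whose number of $a$'s is below a fixed bound.

Now consider $K^{\triangleright\triangleleft}$. If $K\not\subseteq\#^*a^*b^*c^*d^*$, no context accepts $K$, and $K^{\triangleright\triangleleft}=\Sigma^*$. Otherwise $\#^sK\subseteq L_1$ for some $s\ge1$, so $K^{\triangleright\triangleleft}\cap R$ lies in the union of the sets $a^lb^jc^*$ with $l<s$ and $j\le m$. For fixed $l,j,u,v$, the set

$$\{\,n\ge1\mid ua^lb^jc^nv\in L_1\,\}$$

contains either all positive integers or at most one. Intersections of such sets have the same property, so $K^{\triangleright\triangleleft}\cap R$ is regular.

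By Lemma 1, every $X_B\cap R$ is regular. Apply part 2 of Lemma 10 with $t=m$. For the resulting nonterminal $A$, the set $X_A\cap a^*b^mc^*$ is infinite. By Lemma 2, all its members $a^lb^mc^n$ satisfy $l-n=i-j$. Such a set is not regular, a contradiction. ■

## 5. Kleene Star Without Quantifiers

By Theorem 9, Kleene star is unnecessary when wide quantifiers are available. Kanazawa and Yoshinaka (2023, Section 5) ask whether it is needed for $\mathbf{EXREG}$. It is.

**Theorem 12** *The language*

$$L_2=\{\,a^lb^mc^nd^t\mid(l=n\text{ and }m\text{ is even})\text{ or }m>t\,\}\cup\{\,a^lb^mc^l\#\mid l,m\ge0\,\}$$

*belongs to $\mathbf{EXREG}$, but no grammar for it has an SPP in the star-free closure of its quotients.*

**Proof** Take $A,B,C,D,F,M$ from the grammar for $L_1$, and add

$$S\to ED\mid AM\mid F\#,\qquad E\to aEc\mid B',\qquad B'\to\varepsilon\mid bbB'.$$

This grammar generates $L_2$. The language of $F$ is $L_2/\#$, that of $E$ is $(L_2/\#)\cap a^*(bb)^*c^*$, and that of $M$ is again denoted by $e_M$. The remaining nonterminals other than $S$ generate regular sets. So $L_2\in\mathbf{EXREG}$.

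Call $X$ *stable* if, for all strings $y,y'$, the truth value of $yb^my'\in X$ is eventually constant in $m$. The language $L_2$ is stable. Indeed, if $yby'\in a^*b^*c^*d^*$, then $yb^my'\in L_2$ for all large $m$, and otherwise membership does not depend on $m\ge1$. Finite sets are stable, and quotients and Boolean operations preserve stability.

Concatenation preserves it too. Let $X,X'$ be stable, fix $y,y'$, and let $\theta$ be a threshold that works for $X$ and $X'$ with every suffix of $y$ and every prefix of $y'$. Let $m\ge2\theta$. When $yb^my'$ is split into a member of $X$ and a member of $X'$, one factor receives at least $\theta$ of the displayed $b$'s, so it can take one more. When $yb^{m+1}y'$ is so split, one factor receives at least $\theta+1$, so it can lose one. Hence $XX'$ is stable.

It therefore suffices to show that no grammar for $L_2$ has an SPP $(X_B)$ of stable sets. Suppose one does, and let $p$ be its Ogden constant. Choose $\theta$ such that, for every nonterminal $B$ and all $i,j\le p$, membership of $a^ib^mc^j$ in $X_B$ is constant for $m\ge\theta$. Let

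$$z=a^pb^{2p}c^pd^t\in L_2,\qquad t=\theta+2p+1.$$

By Lemma 10, some derivation of $z$ contains a subderivation $A\Rightarrow^*a^ib^{2p}c^j$. Apply Ogden's lemma to this subderivation with the $b$'s marked. We obtain $z=uxwyv$ with

$$S\Rightarrow^*uBv,\qquad B\Rightarrow^*xBy,\qquad B\Rightarrow^*w,$$

where $xwy$ contains no $d$ and $xy$ contains a $b$. By part 1 of Lemma 10, one of $x,y$ lies in $b^+$, and the other is a power of one letter with equally many $a$'s and $c$'s. Thus $xy\in b^+$.

The strings $x^hwy^h\in X_B$ therefore form an infinite subset of $a^{i'}b^*c^{j'}$ for some $i',j'\le p$. By the choice of $\theta$, the set $X_B$ contains $a^{i'}b^mc^{j'}$ for $m=\theta$ and $m=\theta+1$. By Lemma 2, both strings $ua^{i'}b^mc^{j'}v$ lie in $L_2$. They have no $\#$, exactly $t$ occurrences of $d$, and at most $t$ occurrences of $b$. One of them has an odd number of $b$'s, contrary to the definition of $L_2$. ■

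## 6. Discussion

A distributional learner need not be able to decide what its nonterminals denote. Once this requirement is dropped, primal and dual nonterminals can be combined by all Boolean and regular operations, and every context-free language comes within reach for some choice of parameters.

These results do not give an efficient learner for arbitrary grammars. In Theorem 9, $r$ and $q$ are fixed, but $k$ depends on the language, and so does the degree of the polynomial. Theorem 7 bounds the number of witnesses and not their lengths. The wide learner may have to wait for a witness to appear in the enumeration of $\Sigma^*$. For $q>0$, the final grammar is correct, but we do not claim that its quantified productions are all valid.

We do not know whether the narrow reading covers the context-free languages that are not coordinable. The language $L_1$ shows that coordinability is not necessary.
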